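# Tight Bounds on Approximate Pure-Strategy Equilibria in Extensive-Form Games with Independent Private Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close to equilibrium a pure strategy profile can be guaranteed to come in a finite extensive-form game (EFG) with perfect recall, independent private types, and payoffs in $[0,1]$. The answer limits every method that outputs pure strategies, including the reinforcement learning search of Greenwald, Li, and Sodomka.

Suppose that each of $n\ge2$ players moves at most $H\ge2$ times, with at most $A\ge2$ actions per move. Suppose also that no type has probability above $1/K$, and allow arbitrary chance moves. We prove that the ex ante regret of the best pure profile is, in the worst case,

$$\Theta\left(\min\left\{1,\ \left(\frac{A^H}{K}\right)^{1/2}+\left(\frac{\sqrt n\,A^H}{K}\right)^{2/3}\right\}\right),$$

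with absolute constants. The upper bound comes from a purification procedure whose error does not depend on how much the players observe. The lower bound comes from two families of games, one with two players and one with many.

## 1 Introduction

Many strategic settings, sequential auctions among them, are modeled as EFGs in which each player first learns a private type that affects only her own payoff. Greenwald, Li, and Sodomka [11] search for equilibria of such games by repeatedly learning each player's decision problem from simulations and solving it. The strategies they compute are pure. They acknowledge this limitation, and note in its defense that many games have pure equilibria.

With independent atomless types and a finite tree, pure equilibria do exist [13, 15]. But the search runs on finitely many types, and then they need not. The regret of the best pure profile is a floor that neither more simulation nor a better update rule can lower.

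In this paper, we determine the worst-case value of that floor up to a constant factor. Equivalently, for sufficiently small $\epsilon$, the value of $K$ needed to guarantee a pure $\epsilon$-equilibrium whenever all types have probability at most $1/K$ is

$$\Theta\left(\frac{A^H}{\epsilon^2}+\frac{\sqrt n\,A^H}{\epsilon^{3/2}}\right).$$

Here $n,A,H\ge2$ bound the players, the actions per move, and each player's moves. Payoffs lie in $[0,1]$, chance moves are unrestricted, and regret is averaged over a player's types.

This bound does not involve the size of the tree, which chance moves can make arbitrarily large. The number of players is irrelevant until it exceeds $1/\epsilon$, and afterwards enters through its square root. We also give tight bounds for two-player games without chance moves, where the rate eventually improves from $K^{-1/2}$ to $K^{-1}$.

Section 2 defines the model. Section 3 presents the purification theorem, and Section 4 the lower bounds. Section 5 combines them. Section 6 discusses earlier work, and Section 7 concludes. The main proofs are in the appendices.

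## 2 EFGs with Independent Private Types

A *game form* is a finite game tree with perfect recall and no payoffs. It has $n$ players and possibly chance moves. We discard moves with only one available action. A *pure plan* for a player selects an action at each of her information sets.

**Definition 1 (Private-type EFG).** A *private-type EFG* consists of a game form and, for each player $i$:

- a finite set of types with a distribution $p_i$;
- a payoff $u_i(z,\theta_i)\in[0,1]$ for each terminal node $z$ and each of her types $\theta_i$.

Types are drawn independently before play, and each player observes only her own. The game is *$K$-diffuse* if every type has probability at most $1/K$, where $K$ is a positive integer.

This is the independence structure exploited in [11, Section 4.1]. A *pure strategy* assigns a pure plan to each type.

**Definition 2 ($\epsilon$-factor).** A player's *regret* at a strategy profile is the largest increase in her expected payoff, averaged over types, that she can obtain by deviating. The *$\epsilon$-factor* of the profile is the largest regret of any player. A profile whose $\epsilon$-factor is at most $\epsilon$ is an *$\epsilon$-Bayes-Nash equilibrium* ($\epsilon$-BNE).

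**Definition 3 (Width).** Along a path from the root to a terminal node, multiply the numbers of actions available at player $i$'s moves. Her *width* is the largest such product. The width of a game is the largest width of any player. Chance moves are not counted.

A player with at most $H$ moves and $A$ actions per move has width at most $A^H$, however many information sets she has.

## 3 From Mixed to Pure Equilibria

**Theorem 1 (Upper Bound).** *Consider a $K$-diffuse private-type EFG with $n$ players and width at most $M$, whose game form has $L$ terminal nodes. For $0<\epsilon\le1$, it has a pure $\epsilon$-BNE if either*

$$\text{(i)}\quad K\ge64M\left(\frac1{\epsilon^2}+\frac{\sqrt n}{\epsilon^{3/2}}\right)\qquad\text{or}\qquad\text{(ii)}\quad K\ge\frac{16\,(\sqrt{ML}+nM)}{\epsilon}.$$

The usual way to purify an equilibrium is to let each type draw a pure plan from its mixture. The resulting errors are small on average. However, an opponent can steer play toward the places where they are large, and can pool the errors of many players.

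We therefore treat the drawn plans as drafts and repair them. At each information set, a few types are released from their drafts and sent to the actions that are short of types. Afterwards, the probability of every action sequence is correct to within $2/K$. The player pays for a repair only when equilibrium play reaches it, so her cost is governed by the average error.

Appendix A gives the proof.

## 4 Games without Approximate Pure Equilibria

It is not enough to show that one equilibrium is hard to purify, because a distant pure profile might do better. The next two theorems rule out every pure profile.

### 4.1 Two Players

**Theorem 2 (Lower Bound, Two Players).** *For all integers $G,k\ge1$ and $K\ge Gk$, there is a $K$-diffuse two-player private-type EFG in which every pure profile has $\epsilon$-factor at least*

$$\frac{G\sqrt k}{128K}.$$

*Player 1 has width $4G$. The game can be chosen so that either (a) player 2 has width 2, or (b) there are no chance moves and player 2 has width $256k$.*

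Player 1 commits to a hidden sign, and is later paid to report a matrix entry determined by her type. Player 2 bets on the product of the two. A random sign makes the bet fair, but no deterministic assignment of signs to types balances most rows of the matrix. The proof is in Appendix B.

### 4.2 Many Players

**Theorem 3 (Lower Bound, Many Players).** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. If $M\ge4$, $0<\epsilon\le\epsilon_0$, $n\ge C/\epsilon$, and*

$$K\le\frac{c\,M\sqrt n}{\epsilon^{3/2}},$$

*then some $K$-diffuse $n$-player private-type EFG of width at most $M$ has no pure $\epsilon$-BNE.*

The game has three kinds of players.

- *Senders* announce a group and choose a sign. The signs in each group are compared with a target mean that a small group cannot hit exactly.
- *Judges* try to distinguish noisy copies of the senders' signs from fakes. One sender's error may be too small to matter, but the errors of all senders together are not. The judges' answers on fakes reveal the direction of the errors, and this gives some sender a profitable deviation.
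- *Voters* set the noise level. Without them, senders could make their errors so large that judges would reject almost every fake, and those answers would reveal nothing.

The proof is in Appendix C. Its constants are extreme, and we have not tried to optimize them.

## 5 Limits on the Search for Pure Equilibria

For a class of games, let $\epsilon^*$ be the supremum, over the class, of the smallest $\epsilon$-factor of a pure profile.

**Corollary 4.** *For $K$-diffuse private-type EFGs with $n\ge2$ players and width at most $M$, where $M\ge4$,*

$$\epsilon^*=\Theta\left(\min\left\{1,\ \sqrt{M/K}+\left(M\sqrt n/K\right)^{2/3}\right\}\right).$$

*The same holds with $M=A^H$ for the subclass in which each player has at most $H\ge2$ moves and at most $A\ge2$ actions per move.*

*Proof.* The upper bound is Theorem 1(i). For the lower bounds, we may add players who never move, and we may increase $K$.

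Take $G=\lfloor M/4\rfloor$, increase $K$ to $G$ if necessary, and set $k=\lfloor K/G\rfloor$. Theorem 2(a) gives $\epsilon^*=\Omega(\min\{1,\sqrt{M/K}\})$.

Next let $\epsilon=c'\min\{1,(M\sqrt n/K)^{2/3}\}$, where the constant $c'$ is small enough that $\epsilon\le\epsilon_0$ and $K\le cM\sqrt n\,\epsilon^{-3/2}$. If $n\ge C/\epsilon$, Theorem 3 gives $\epsilon^*\ge\epsilon$. Otherwise $K=O(M/\epsilon^2)$, and the previous bound already gives $\epsilon^*=\Omega(\epsilon)$.

The notes ending Appendices B and C implement both games with $H$ moves and $A$ actions. □

**Corollary 5.** *For $K$-diffuse two-player private-type EFGs with no chance moves and width at most $M$, where $M\ge256$,*

$$\epsilon^*=\Theta\left(\min\left\{1,\ \sqrt{M/K},\ M^{3/2}/K\right\}\right).$$

*Proof.* Uniform play reaches each terminal node with probability at least $M^{-2}$, so $L\le M^2$. The two parts of Theorem 1 give the upper bound. For the lower bound, take $G=\lfloor M/4\rfloor$, increase $K$ to $G$ if necessary, and apply Theorem 2(b) with $k=\min\{\lfloor M/256\rfloor,\lfloor K/G\rfloor\}$. □

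Theorem 7 of [11] says that the search finds an approximate equilibrium if it terminates. These corollaries show how far that conditional guarantee could be strengthened. No variant that returns pure strategies can always achieve an $\epsilon$-factor of smaller order than the one above, even with exact best responses. Profiles achieving that order always exist, although we do not claim that the search finds them.

## 6 Related Work

Exact purification with atomless types is due to Radner and Rosenthal [15] and Milgrom and Weber [13]. Aumann et al. [3] obtain approximate purification under weaker informational assumptions.

For finitely many types, two established techniques give quantitative bounds. The Shapley–Folkman lemma [18], used for purification by Rashid [16], shows in our model that $K=O(nL/\epsilon)$ suffices. Independent sampling gives bounds in terms of the number $m$ of pure plans per player. For example, with $K$ equiprobable types, treating each type as a player in the theorem of Azrieli and Shmaya [4] shows that $K\gtrsim n\epsilon^{-2}\log(nmK)$ suffices, even to bound the regret of every type. Neither $L$ nor $m$ is bounded in terms of $n$ and $M$. Our drafts use both techniques, and the repair removes the dependence on $L$ and $m$.

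When types are equiprobable and do not affect payoffs, pure strategies are $K$-uniform mixed strategies. These were studied by Althöfer [1], Lipton et al. [12], and Babichenko et al. [5], the last of whom show that $K=O(\epsilon^{-2}\log(nm/\epsilon))$ suffices. Zhang and Sandholm [20] give a small-support bound for two-player EFGs in terms of the number of terminal sequences in a pure plan. Work on repeated games with limited randomness [7, 14] already shows that exponential dependence on the horizon is unavoidable. Our lower bounds determine how that dependence combines with $\epsilon$ and $n$.

The work closest to Theorem 3 is that of Arieli and Babichenko [2]. For simultaneous binary-action games, they prove a lower bound of order $\sqrt{\log n}$ for $K$-uniform equilibria that lie *near a given exact equilibrium*. They use off-grid targets and observing players, as we do, and they connect equilibrium rounding to discrepancy. Our bound is polynomial in $n$ and covers all pure profiles, but it uses sequential moves and payoff-relevant types. It does not answer their open question about simultaneous games.

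Several other ingredients are borrowed. Realization plans are from von Stengel [19]. Quota-based rounding is related to rotor walks [8] and to the balanced wandering used in [11]. Lemma 4 is a standard random-matrix discrepancy argument (cf. [17]), and Lemma 5(a) uses standard decoupling [9]. Our judges resemble the discriminators of Goodfellow et al. [10], with a random threshold in the manner of Becker et al. [6].

## 7 Conclusion

We have determined, up to absolute constants, the worst-case quality of pure strategies in private-type EFGs as a function of width, number of players, and largest type probability.

The results concern ex ante regret. They do not address the regret of each individual type or sequential rationality. Our lower-bound games are also artificial, and whether sequential auctions admit better rates remains open.

## A Proof of Theorem 1

### A.1 Realization Plans

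Write $\kappa=1/K$. A *sequence* of player $i$ is a pair $\sigma=(h,a)$ of an information set and an action there. By perfect recall, each $h$ has a unique preceding sequence $\mathrm{par}(h)$, possibly the empty sequence $\emptyset$. A *plan* is a nonnegative vector $x$ with

$$x(\emptyset)=1,\qquad\sum_a x(h,a)=x(\mathrm{par}(h)).$$

Pure plans correspond to $0/1$ vectors, and their mixtures give all plans. For a node $v$, let $x(v)$ be the value of $x$ at the player's last sequence before $v$. Let $c(v)$ be the product of the chance probabilities leading to $v$.

A strategy's *aggregate* is the average of its plans over types. Because types are independent, if player $i$ uses plan $y$ against aggregates $x_{-i}$, then node $v$ is reached with probability $y(v)w(v)$, where

$$w(v)=c(v)\prod_{l\ne i}x_l(v).$$

Set $w(h,a)=\sum_{v\in h}w(v)$, so that $\sigma$ is played with probability $w(\sigma)y(\sigma)$. Sums over $\sigma$ exclude $\emptyset$.

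**Lemma 1.** *For all plans $x_{-i}$ and $y$,*

$$\sum_z w(z)\le M,\qquad\sum_\sigma w(\sigma)\le2M,\qquad\sum_\sigma w(\sigma)\sqrt{y(\sigma)}\le4\sqrt M.$$

*Proof.* Let $m(\sigma)\le M$ be the product of the numbers of actions at $i$'s moves up to and including $\sigma$. The uniform plan is $x^{\rm unif}=1/m$. The first bound follows from $\sum_z w(z)x^{\rm unif}(z)=1$.

Along any path, $m$ at least doubles with each of $i$'s moves. Its values therefore sum to at most $2M$, and their square roots sum to at most $4\sqrt M$. Taking expectations over paths, every plan $y$ satisfies

$$\sum_\sigma wym\le2M,\qquad\sum_\sigma wy\sqrt m\le4\sqrt M.$$

The second bound is the case $y=x^{\rm unif}$. The third follows from $\sqrt y\le\frac12(y+x^{\rm unif})\sqrt m$. □

### A.2 Drafts

Fix $\tau\in[M\kappa,1/2]$. For each player, choose a set of *trembling* types with total probability in $[\tau,\tau+\kappa]$, and force them to play uniformly. Take a mixed equilibrium of this restricted game, with aggregates $x_1,\dots,x_n$. Then

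$$x_i(\sigma)\ge\tau/M\ge\kappa\quad\text{for all }i,\sigma,\tag{1}$$

and every non-trembling type of player $i$ mixes over best responses to $x_{-i}$.

Fix $i$, write $x=x_i$, and compute $w$ from $x_{-i}$. Let $\bar y\le x$ be the contribution of the non-trembling types to $x$.

We use the Shapley–Folkman lemma [18]: every point of $\sum_\theta\mathrm{conv}(Y_\theta)$, for finitely many sets $Y_\theta\subset\mathbb R^d$, can be written as $\sum_\theta y_\theta$ with $y_\theta\in\mathrm{conv}(Y_\theta)$, and with $y_\theta\in Y_\theta$ for all but at most $d$ indices.

**Lemma 2.** *Each non-trembling type can be assigned a pure best response to $x_{-i}$, called its draft, so that the probability-weighted sum $\hat y$ of the drafts satisfies*

$$\sum_\sigma w(\sigma)\,|\hat y(\sigma)-\bar y(\sigma)|\le4\sqrt{M\kappa\min\{1,L\kappa\}}.$$

*Proof.* A plan $y$ is a linear function of its $L$ terminal values. Indeed, start at a node of $h$, take action $a$, and fix one action at every later node not belonging to $i$. Then $y(h,a)$ is the sum of $y(z)$ over the terminal nodes that remain reachable.

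By Shapley–Folkman, we can therefore produce $\bar y$ with all non-trembling types best-responding and at most $L$ of them mixing. Let the mixing types have total probability $\phi\le\min\{1,L\kappa\}$. If $\phi=0$ we are done. Otherwise let $y'$ be their average plan, and draw their drafts independently.

Then $\hat y(\sigma)$ has mean $\bar y(\sigma)$ and variance at most $\kappa\phi\,y'(\sigma)$. By Lemma 1, the expected value of the sum in the statement is at most $4\sqrt{M\kappa\phi}$, so some draw satisfies the bound. □

### A.3 Repair

**Lemma 3.** *Player $i$ has a pure strategy whose aggregate $\tilde x$ satisfies $|\tilde x(\sigma)-x(\sigma)|\le2\kappa$ for every $\sigma$, and whose regret against $x_{-i}$ is at most*

$$\tau+5M\kappa+4\sqrt{M\kappa\min\{1,L\kappa\}}.$$

*Proof.* Working down from $\emptyset$, we define the set $T(\sigma)$ of types that play $\sigma$. We mark each member as *loyal* or *released* at $\sigma$. Loyal members have followed their drafts along the way to $\sigma$. The set $T(\emptyset)$ contains all types, with exactly the trembling types released.

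Consider an information set $h$ with $d\ge2$ actions. By induction, $T(\mathrm{par}(h))$ has probability $x(\mathrm{par}(h))+e$ with $|e|\le2\kappa$. Give action $a$ the quota

$$q_a=x(h,a)+e/d.$$

The quotas are nonnegative by (1), and they sum to the probability of $T(\mathrm{par}(h))$. We fill them in two steps.

1. Among the loyal types whose drafts choose $a$ at $h$, keep a maximal subset of probability at most $q_a$. These types play $a$ and stay loyal. Release the others.
2. Lay all released members of $T(\mathrm{par}(h))$, old and new, end to end as intervals whose lengths are their probabilities. Cut this line into consecutive half-open pieces whose lengths are the unfilled parts of the quotas. Each type plays the action whose piece contains its midpoint.

Each cut misplaces probability at most $\kappa/2$, so $T(h,a)$ has probability within $\kappa$ of $q_a$. It is therefore within $\kappa+|e|/2\le2\kappa$ of $x(h,a)$, which completes the induction. A type's actions at information sets excluded by its own earlier choices are arbitrary.

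The candidates for $a$ in step 1 have probability at most $\hat y(h,a)$. If any of them is released, those kept have probability more than $q_a-\kappa\ge x(h,a)-2\kappa$. Since $x\ge\bar y$, the probability newly released at $(h,a)$ is at most

$$|\hat y(h,a)-\bar y(h,a)|+2\kappa.$$

A non-trembling type behaves like its draft unless play reaches an information set where it is released. Drafts are best responses, and payoffs lie in $[0,1]$. Hence the regret is at most

$$\tau+\kappa+\sum_\sigma w(\sigma)\big(|\hat y(\sigma)-\bar y(\sigma)|+2\kappa\big).$$

Lemmas 1 and 2 give the stated bound. □

### A.4 Choosing Parameters

Apply Lemma 3 to every player. Fix a player $j$ and any plan for her. Let $P$ and $\tilde P$ be the distributions of the terminal node against $x_{-j}$ and $\tilde x_{-j}$.

Replacing the opponents one at a time and using the first bound of Lemma 1 gives $\mathrm{TV}(P,\tilde P)\le nM\kappa$.

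For a second estimate, write $\tilde P(z)=w_i(z)\tilde x_i(z)$ for each $i\ne j$, where $w_i$ is computed from $j$'s plan and the other repaired aggregates. Both $w_i\tilde x_i$ and $w_ix_i$ sum to one over terminal nodes. Using $a\ln(a/b)\le(a-b)+(a-b)^2/b$, together with (1) and Lemma 1,

$$\mathrm{KL}(\tilde P\,\|\,P)=\sum_{i\ne j}\sum_z w_i\tilde x_i\ln\frac{\tilde x_i}{x_i}\le\sum_{i\ne j}\sum_z w_i\frac{(\tilde x_i-x_i)^2}{x_i}\le\frac{4nM^2\kappa^2}{\tau}.$$

Pinsker's inequality gives $\mathrm{TV}(P,\tilde P)\le M\kappa\sqrt{2n/\tau}$.

Both estimates hold for every plan of $j$, and so they cover all her types and all her deviations. The pure profile thus has $\epsilon$-factor at most

$$\tau+5M\kappa+4\sqrt{M\kappa\min\{1,L\kappa\}}+2M\kappa\min\{n,\sqrt{2n/\tau}\}.$$

Take $\tau=\epsilon/8$, which is at least $M\kappa$ under either hypothesis. Under (i), the four terms are at most $\epsilon/8$, $5\epsilon/64$, $\epsilon/2$, and $\epsilon/8$. Under (ii), they are at most $\epsilon/8$, $5\epsilon/16$, $\epsilon/4$, and $\epsilon/8$. Both sums are below $\epsilon$. □

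## B Proof of Theorem 2

Let $R=128k$. Here and below, $\mathrm{sgn}(0)=1$.

**Lemma 4.** *There is a matrix $W\in\{\pm1\}^{R\times k}$ such that $\|Ws\|_1\ge R\sqrt k/16$ for every $s\in\{\pm1\}^k$.*

*Proof.* Choose $W$ uniformly and fix $s$. Each entry of $Ws$ has second moment $k$ and fourth moment at most $3k^2$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt k/2$ with probability at least $3/16$. By Hoeffding's inequality, fewer than $R/8$ entries are this large with probability at most $e^{-2R/256}=e^{-k}$. A union bound over the $2^k$ vectors $s$ finishes the proof. □

**The game.** Player 1 has *active* types $(g,j)\in[G]\times[k]$, each of probability $1/K$. Any remaining probability is divided equally among $2K$ *neutral* types, half labeled $+1$ and half labeled $-1$. Player 2 has $RK$ equiprobable types. Play proceeds as follows.

1. Player 1 chooses a hidden sign $s$.
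2. A row $b\in[R]$ is selected and made public. In version (a), nature draws a uniform row $b_0$, and $b=b_0$. In version (b), player 2's type specifies a uniformly distributed row $b_0$, and she chooses $b$.
3. Player 1 chooses a group $g\in[G]$ and a sign $v$.
4. Player 2 observes $g$, but neither $s$ nor $v$, and chooses a sign $y$.

An active type $(g,j)$ is *faithful* in a play if it chooses its own group and $v=W_{bj}$. A neutral type is faithful if it chooses $s=1$, group 1, and $v$ equal to its label. The payoffs are

$$u_1=\tfrac12\mathbf 1[\text{faithful}]+\tfrac14(1-ysv),\qquad u_2=\tfrac12\mathbf 1[b=b_0]+\tfrac14(1+ysv).$$

**The analysis.** Fix a pure profile with $\epsilon$-factor $\epsilon$. Let

$$\beta=\Pr[\text{unfaithful}],\qquad\nu=\Pr[b\ne b_0],\qquad D=\mathbb E[ysv].$$

Player 1 can deviate by being faithful and having her active types choose $s$ uniformly. Then $\mathbb E[ysv]=0$, since the two kinds of neutral types also cancel. Her gain is $\beta/2+D/4$, so

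$$2\beta+D\le4\epsilon.\tag{2}$$

Let $s_g\in\{\pm1\}^k$ list the signs chosen in step 1 by the active types $(g,1),\dots,(g,k)$. Player 2 can deviate to $b=b_0$ and $y=\mathrm{sgn}\,(Ws_g)_b$. If player 1 were always faithful, with these signs, the deviation would give

$$\mathbb E[ysv]=\frac1{KR}\sum_g\|Ws_g\|_1\ge\Delta:=\frac{G\sqrt k}{16K}.$$

Under the deviation, player 1 is unfaithful with probability at most $\beta+\nu$. Hence player 2 gains at least

$$\frac\nu2+\frac{\Delta-2(\beta+\nu)-D}{4}=\frac{\Delta-2\beta-D}{4}.$$

This gain is at most $\epsilon$. Together with (2), it gives $\Delta\le8\epsilon$. □

**Note.** The proof is unchanged if player 1 must privately commit to part of $g$ in step 1. For $A,H\ge2$, write $g$ as a pair whose coordinates take $\lfloor A^{H-1}/2\rfloor$ and $\lfloor A/2\rfloor$ values. She can spell out $s$ and the first coordinate in $H-1$ moves, and $v$ and the second coordinate in one more. This allows $G\ge A^H/9$.

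## C Proof of Theorem 3

### C.1 Two Inequalities

Define

$$\psi(a)=\max_{|m|\le1}\left(am-\frac{m^2}2\right)=\begin{cases}a^2/2&\text{if }|a|\le1,\\|a|-1/2&\text{otherwise.}\end{cases}$$

This function is even and convex, and $\psi(a)/a^2$ is nonincreasing in $|a|$.

**Lemma 5.** *Let $\xi_1,\dots,\xi_N$ be bounded, independent, symmetric random variables. Let $Y=\sum_i\xi_i$ and $\omega=\mathbb E|Y|$.*

*(a) If $\omega\le1/6$, then $\mathbb E\left|\prod_i(1+\xi_i)-1-Y\right|\le15\omega^2$.*

*(b) If $\omega\le\eta^2$ with $0<\eta<1$, then $\mathbb E\psi(Y)\ge(1-\eta)^2\sum_i\mathbb E\psi(\xi_i)$.*

*Proof.* By Jensen's inequality, the sum of any subset of the $\xi_i$ has expected absolute value at most $\omega$.

(a) Let $E_d$ be the elementary symmetric polynomial of degree $d$ in the $\xi_i$. Assign each index independently and uniformly to one of $d$ blocks. Averaged over assignments, the product of the block sums equals $d!\,d^{-d}E_d$. For a fixed assignment, the block sums are independent. Hence

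$$\mathbb E|E_d|\le\frac{d^d}{d!}\,\omega^d\le(e\omega)^d.$$

Summing over $d\ge2$ gives at most $2e^2\omega^2\le15\omega^2$.

(b) Since $\psi''=\mathbf 1_{[-1,1]}$,

$$\frac{\psi(S+a)+\psi(S-a)}2-\psi(S)=\frac12\int(|a|-|v|)_+\,\psi''(S+v)\,dv.$$

This is always nonnegative. If $|S|\le\eta$, it is at least $\int_0^{1-\eta}(|a|-v)_+\,dv\ge(1-\eta)\psi(a)$. By Markov's inequality, each partial sum $S$ satisfies $|S|\le\eta$ with probability at least $1-\eta$. Adding the $\xi_i$ one at a time proves the claim. □

### C.2 The Game

Set

$$\eta=2^{-16},\qquad\zeta=2^{10}\eta^{-3}\epsilon,\qquad\gamma=8\zeta/\eta^2,\qquad N=\lfloor2^{-94}n\rfloor,\qquad J=2^{13}\eta^{-5}N,$$

$$G=\lfloor M/2\rfloor-1,\qquad k=\left\lfloor\frac{\sqrt{N\epsilon}}{20\zeta}\right\rfloor,\qquad\beta=\frac1{8k},\qquad K_0=\left\lfloor\frac{Gk}{36\epsilon}\right\rfloor.$$

Also let $R=\lceil2\log_2N\rceil$ and $J'=\lfloor N/(R+1)\rfloor$. Take $C=2^{95}$, so that $N\ge1/\epsilon$. Take $\epsilon_0$ small enough that

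$$\gamma\le1,\qquad960\zeta^2\le\epsilon,\qquad(R+1)e^{-J'/8}\le1/N.\tag{3}$$

Then $k\ge1$, $K_0\ge Gk$, and $K_0=\Omega(M\sqrt n\,\epsilon^{-3/2})$. Every player has $K_0$ equiprobable types, so the game is $K$-diffuse for all $K\le K_0$. Only the senders' types affect payoffs.

**Senders.** There are $N$ senders. Each sender type has a *home* in $\{0,\dots,G\}$. Each nonzero home has $k$ types, which we call *active*, and all other types have home 0. The senders move simultaneously, with sender $i$ choosing a group $g_i\in\{0,\dots,G\}$ and a sign $s_i$. Write $\mathbf g=(g_1,\dots,g_N)$.

**Tests.** In a *test at level* $\lambda\in[0,1]$, nature flips a fair coin $t\in\{\pm1\}$ and draws $r\in\{\pm1\}^N$ with independent coordinates.

- If $t=-1$, the sample is *fake*, and $r$ is uniform.
- If $t=1$, the sample is *real*, and $r_i$ has mean $\lambda(s_i-\beta)/2$.

The tested player observes $\mathbf g$ and $r$, and answers $y\in\{\pm1\}$. Each test uses fresh randomness.

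**Voters.** There are $J'$ voters for each level $1,2^{-1},\dots,2^{-R}$. Before observing any moves, a voter either abstains and receives $\frac12+\zeta$, or takes a test at her level and receives $\mathbf 1[y=t]$. A level is *flagged* if at least half its voters take the test. The *selected* level is the largest unflagged one, or $2^{-R}$ if all are flagged.

**Judges.** Each of $J$ judges takes a test at the selected level, without being told that level or the votes. She also observes an independent threshold $v$, drawn uniformly from the midpoints of $N$ equal subintervals of $[-1,1]$. Her payoff is

$$\tfrac12+\tfrac14\,y\,\big(t-\gamma v\,\mathbf 1[t=-1]\big).$$

**Sender payoffs.** Indexing the judges by $j$, let

$$T_i=\sum_{j=1}^J\mathbf 1[t^j=-1]\,y^jr^j_i,\qquad S_i=\mathrm{sgn}(T_i).$$

Sender $i$ receives

$$\tfrac15\mathbf 1[g_i\text{ is her home}]+\tfrac45\mathbf 1[s_i\ne S_i].$$

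The game has width at most $M$ and uses at most $2N+J\le n$ players. Any others never move. For the rest of the proof, suppose that it has a pure $\epsilon$-BNE, and fix one.

### C.3 The Senders' Errors Are Detectable

The variable $S_i$ is computed from fake tests only. Given $\mathbf g$, it is therefore independent of the senders' signs and types. Let $\rho_i(g)$ be its expectation when sender $i$ chooses $g$. A type choosing $(g,s)$ earns

$$\tfrac15\mathbf 1[g\text{ is home}]+\tfrac25\big(1-s\rho_i(g)\big).\tag{4}$$

In particular, every type can secure $3/5$.

For each group that $i$ chooses with positive probability, define

$$\mu_i(g)=\mathbb E[s_i\mid g_i=g],\qquad\delta_i(g)=\frac{\mu_i(g)-\beta}2.$$

Let $Q$ be the law under which $\mathbf g$ follows the profile, and $r$ and $v$ are independent and uniform. Expectations of functions of $(\mathbf g,r,v)$ are taken under $Q$. A real test at level $\lambda$ has density

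$$\ell_\lambda=\prod_i\big(1+\lambda\delta_i(g_i)r_i\big)$$

with respect to $Q$. The variables $\delta_i(g_i)r_i$ are independent and symmetric. Let $X$ be their sum, and let $\Lambda=\mathbb E|X|\le N$.

**Lemma 6.** $\Lambda\ge\zeta$.

*Proof.* Fix a sender $i$. Call a group *flat* if she uses it and $|\delta_i(g)|<1/(16k)$, that is, $0<\mu_i(g)<1/(4k)$.

Suppose $d$ types choose a flat group. Because the strategy is pure, $\mu_i(g)$ is a multiple of $1/d$, so $d>4k$. Each sign is used by at least $3d/8$ of these types. Call a type a *visitor* if the group it chooses is not its home. There are two cases.

- If $|\rho_i(g)|\ge1/4$, at least $3d/8$ types each gain at least $1/5$ by changing sign.
- If $|\rho_i(g)|<1/4$, each visitor earns at most $1/2$, and so gains at least $1/10$ by going home.

In both cases, the total gain available in the group is at least $3/40$ times its number of visitors. Visitors to flat groups therefore have probability at most $40\epsilon/3$.

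In a flat nonzero group, at least three quarters of the types are visitors. In group 0, every active type is a visitor. So active types in flat groups have probability at most $\frac43\cdot\frac{40}3\epsilon<18\epsilon$. Active types have total probability at least $36\epsilon$, so the sender chooses a non-flat group with probability at least $18\epsilon$.

Let $B$ count the senders who choose non-flat groups. It is a sum of independent indicators with mean at least $18N\epsilon\ge18$. By Chebyshev's inequality, $B\ge9N\epsilon$ with probability at least $1/2$. Khintchine's inequality, in the form $\mathbb E_r|\sum_i a_ir_i|\ge\|a\|_2/\sqrt3$, now gives

$$\Lambda\ge\frac{\mathbb E\sqrt B}{16\sqrt3\,k}\ge\frac{\sqrt{N\epsilon}}{20k}\ge\zeta.\qquad\square$$

### C.4 The Voters Find the Scale

**Lemma 7.** *The selected level $\lambda$ is independent of the senders' moves and the judges' types. With probability at least $1-\epsilon$, it satisfies $\zeta\le\lambda\Lambda\le8\zeta$.*

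*Proof.* The selected level depends only on the voters' types, which proves independence.

The best expected payoff from a test at level $\lambda$ is $\frac12+\frac14D(\lambda)$, where $D(\lambda)=\mathbb E|\ell_\lambda-1|$. The function $D$ is nondecreasing, because a test at a lower level can be simulated by resampling coordinates of $r$ at random. Lemma 5(a) gives

$$\tfrac34\lambda\Lambda\le D(\lambda)\le\tfrac54\lambda\Lambda\qquad\text{whenever }\lambda\Lambda\le1/60,$$

and $8\zeta\le1/60$ by (3).

Thus, if $\lambda\Lambda\ge8\zeta$, taking the test optimally beats abstaining by at least $\zeta/2$. If $\lambda\Lambda\le2\zeta$, abstaining is better by at least $3\zeta/8$. In either case, each voter makes the worse choice with probability at most $3\epsilon/\zeta\le1/4$.

By Hoeffding's inequality and (3), with probability at least $1-\epsilon$ all levels of the first kind are flagged and no level of the second kind is. Consider this event. The smallest level is of the second kind, so the selected level is unflagged and $\lambda\Lambda<8\zeta$. If $\lambda<1$, then $2\lambda$ is flagged, so $\lambda\Lambda>\zeta$. If $\lambda=1$, Lemma 6 applies. □

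Let

$$\alpha=\gamma^{-1}\,\mathbb E_\lambda\big[\lambda\,\mathbf 1[\zeta\le\lambda\Lambda\le8\zeta]\big],\qquad a_i=\alpha\,\delta_i(g_i),\qquad Y=\sum_i a_ir_i.$$

A judge's real sample has density $\bar\ell=\mathbb E_\lambda\ell_\lambda$. Lemmas 5(a) and 7, with (3), give

$$\frac{\eta^2}{16}\le\mathbb E|Y|\le\eta^2,\qquad\mathbb E|\bar\ell-1-\gamma Y|\le15(8\zeta)^2+2\epsilon\le3\epsilon.\tag{5}$$

### C.5 The Judges Reveal the Errors

Let $V=\sum_i\mathbb E\psi(a_i)$.

**Lemma 8.** *We have $V>0$ and*

$$\sum_i\mathbb E\big[\psi(a_i)\Pr[a_iT_i\le0\mid\mathbf g]\big]\le2^{-12}V.$$

*Proof.* A judge's expected payoff is $\frac12+\frac18\mathbb E[y(\bar\ell-1-\gamma v)]$, where the expectation also averages over her type. Compare her strategy with $y=\mathrm{sgn}(Y-v)$. By (5),

$$\mathbb E[y(Y-v)]\ge\mathbb E|Y-v|-14\epsilon/\gamma.$$

View $v$ as the midpoint of the subinterval containing a uniform $U\in[-1,1]$. For every real $a$, we have $\mathbb E_U|a-U|=\psi(a)+\frac12$. Since $|U-v|\le1/N\le\epsilon/\gamma$,

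$$\mathbb E[y(Y-v)]\ge\mathbb E\psi(Y)+\tfrac12-15\epsilon/\gamma.$$

Let $f(\mathbf g,r)$ be her mean answer, averaged over $v$ and her type. Condition on $(\mathbf g,r)$. Taking expectations in $y(f-U)\le|f-U|$ shows that $-\mathbb E[yv]=-\mathbb E[yU]\le(1-f^2)/2$. Therefore

$$\mathbb E\left[fY-\frac{f^2}2\right]\ge\mathbb E\psi(Y)-\frac{15\epsilon}\gamma\ge(1-\eta)\,\mathbb E\psi(Y).\tag{6}$$

The last step uses $15\epsilon/\gamma\le\eta^5/512$ and $\mathbb E\psi(Y)\ge\psi(\mathbb E|Y|)\ge\eta^4/512$.

By concavity, (6) also holds for the average $\bar f$ of the judges' functions. Let $m_i(\mathbf g)=\mathbb E_r[\bar f\,r_i]\in[-1,1]$. Bessel's inequality gives $\sum_i m_i^2\le\mathbb E_r\bar f^2$. By the definition of $\psi$ and Lemma 5(b),

$$V\ge\sum_i\mathbb E\left[a_im_i-\frac{m_i^2}2\right]\ge(1-\eta)\,\mathbb E\psi(Y)\ge(1-\eta)^3V.$$

Hence $V\ge\eta^4/1024$, and the nonnegative quantities $d_i=\psi(a_i)-a_im_i+m_i^2/2$ satisfy $\sum_i\mathbb Ed_i\le3\eta V$.

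Now fix $\mathbf g$ and an index $i$ with $a_i\ne0$. There are two cases.

- If $\mathrm{sgn}(a_i)m_i\le\frac12\min\{1,|a_i|\}$, then $a_im_i-m_i^2/2\le\frac34\psi(a_i)$, so $\psi(a_i)\le4d_i$.
- Otherwise, note that $T_i$ is a sum of conditionally independent terms, with mean $Jm_i/2$ and variance at most $J/2$. Chebyshev's inequality gives $\Pr[a_iT_i\le0\mid\mathbf g]\le8/(J\min\{1,a_i^2\})$.

In both cases,

$$\psi(a_i)\Pr[a_iT_i\le0\mid\mathbf g]\le4d_i+\frac8J\left(\frac12+\psi(a_i)\right).$$

Summing over $i$ and taking expectations gives at most

$$12\eta V+\frac{4N+8V}J\le13\eta V\le2^{-12}V.\qquad\square$$

### C.6 A Profitable Deviation

By Lemma 8, some sender $i$ has $\mathbb E\psi(a_i)>0$ and

$$\mathbb E[\psi(a_i)\,q(g_i)]\le2^{-12}\,\mathbb E\psi(a_i),\qquad\text{where }q(g)=\Pr[S_i\delta_i(g)\le0\mid g_i=g].\tag{7}$$

In particular, some group $g$ has $\delta_i(g)\ne0$ and $q(g)\le2^{-12}$. By choosing that group and the sign $-\mathrm{sgn}\,\delta_i(g)$, every type earns at least $\frac45(1-2^{-12})>0.79$.

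It remains to bound her actual payoff. If $|\mu_i(g)|\le1/4$, then $-\mu_i(g)\rho_i(g)\le1/4$. If $|\mu_i(g)|>1/4$, then $\delta_i(g)$ has the same sign as $\mu_i(g)$ and $|\delta_i(g)|\ge1/16$. In that case,

$$-\mu_i(g)\rho_i(g)=|\mu_i(g)|\,(2q(g)-1)\le q(g),\qquad\psi(\alpha\delta_i(g))\ge\frac{\psi(\alpha)}{256}.$$

Since $\psi(a_i)\le\psi(\alpha)$ always, (7) yields

$$\mathbb E\big[q(g_i)\,\mathbf 1[|\mu_i(g_i)|>1/4]\big]\le\tfrac1{16}.$$

By (4), her payoff is at most

$$\tfrac35-\tfrac25\,\mathbb E[\mu_i(g_i)\rho_i(g_i)]\le\tfrac35+\tfrac25\left(\tfrac14+\tfrac1{16}\right)=0.725.$$

Her regret exceeds $0.06>\epsilon$, a contradiction. □

**Note.** If $M=A^H$ with $A,H\ge2$, a sender can spell out $(g_i,s_i)$ in at most $H$ consecutive moves with at most $A$ actions each. Voters make at most two binary moves, and judges make one.
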